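# One-way control of systems with one-way degradation dependence and mixed observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed component $U_1$ accelerates the failure of a partially observed component $U_2$. We ask how much is lost if $U_1$ is maintained without using the belief about $U_2$. We work in the discounted model of Zhang, Castro and Gámiz, under their stochastic order assumptions. Suppose that $U_2$ has two states and that its failure is absorbing. We prove that two control limits for $U_1$, one unconditional and one opportunistic, give at most twice the optimal cost from every initial state simultaneously. No smaller constant has this property. A single control limit gives the factor 2 without a set-up cost and the factor 3 with one. For irreversible degradation with any number of states, the two-limit guarantee is $1+1/q$, where $q>0$ is the probability that a new $U_2$ stays new for one period under a new $U_1$. Without a set-up cost, the same factors hold when $U_1$ drives any number of conditionally independent hidden components, each managed separately. The opposite simplification has no guarantee: replacing $U_2$ according to its belief alone can be worse than optimal by an unbounded factor.

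**Keywords:** Maintenance; Mixed observability; Stochastic dependence; Control limit; Performance guarantee; Partially observable Markov decision process

## 1. Introduction

In many machines damage travels in one direction. A worn bearing shortens the life of a gear, while the gear has little effect on the bearing. Often the bearing can also be monitored directly, whereas the condition of the gear must be inferred from noisy signals. Zhang, Castro and Gámiz [1] call this situation unidirectional positive degradation dependence (UPDD) with mixed observability. They formulate its maintenance as a partially observable Markov decision process (POMDP).

Although the damage is one-way, the optimal policy uses information in both directions. Replacing the upstream component $U_1$ protects the downstream component $U_2$, and protection is worth little if $U_2$ has probably failed already. The decision about $U_1$ therefore depends on the belief about $U_2$. This is the least understood part of the policy: the authors of [1] observe that no threshold separates doing nothing from replacing $U_1$.

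This paper asks whether **one-way dependence permits one-way control**. Can $U_1$ be replaced at fixed control limits, with only $U_2$ adapting to the other component?

Two difficulties arise. First, a control limit can err in both directions, by protecting a component that is already lost or by exposing a sound one. These errors recur over an infinite horizon. Second, when $U_1$ drives several components, they may prefer different limits.

Our contributions, all under the order assumptions of [1], are the following.

- We construct two control limits for $U_1$ whose cost is at most $1+\theta$ times the optimum from every state (Theorem 4.1). The constant $\theta$ is defined in Assumption 5. It equals 1 when $U_2$ has two states and absorbing failure, as in all the experiments of [1]. A single limit gives $\frac32(1+\theta)$ (Theorem 4.2).
- Without a set-up cost, we obtain the factor $1+\theta$ for any number of conditionally independent hidden components. The policy is decentralized and is computed from one-component problems (Theorem 5.1).
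- We show that the factor 2 is best possible for limits that must serve all initial states (Theorem 6.1).
- We show that the reverse simplification fails. Policies that replace $U_2$ according to its belief alone have an unbounded worst-case ratio (Theorem 6.2). They include both threshold benchmarks of [1], which lose less than 6% in the 64 instances tested there.

Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 prove the guarantees. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Literature review

### 2.1. Control limits for dependent components

Özekici [2] studied optimal replacement of dependent components and showed that optimal policies can be counterintuitive. Simple policy classes have therefore received much attention. Van der Duyn Schouten and Vanneste [3] analysed $(n,N)$-strategies for two observed components. These replace a component at level $N$, or from level $n$ onwards if the other component is being replaced. We borrow this rule for $U_1$. Nakagawa and Murthy [4] optimized parametric policies under failure interaction. Do et al. [5] did so under interacting degradation rates and shared maintenance costs.

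Worst-case guarantees are known for other kinds of coupling. Levi et al. [6] gave approximation algorithms for deterministic maintenance scheduling with shared costs. Guha, Munagala and Shi [7] obtained factor-two guarantees for classes of restless bandits, including machine replenishment, from a balanced Lagrange multiplier and a potential function. Our proofs share that general approach. In those models, however, the state of one component does not affect the transitions of another.

### 2.2. Partially observed systems

The monotonicity theory used here goes back to Ohnishi, Kawai and Mine [8] and Lovejoy [9]. Eggertsson et al. [10] considered hidden degradation in an observed environment that cannot be repaired. In [1] the environment is itself a replaceable component. For larger systems, Cohen and Parmentier [11] developed integer programming methods for weakly coupled POMDPs. Bhustali et al. [12] studied the cost of decentralized maintenance numerically.

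To our knowledge, no earlier result bounds the loss from ignoring the belief when maintaining a component that drives a hidden one.

## 3. Model formulation

### 3.1. System description

We use the model of [1].

- Component $U_1$ is observed. Its states are $S_1=\{0,\dots,L_1\}$ and its transition matrix is $Q$.
- Component $U_2$ is hidden. Its states are $\{0,\dots,L\}$. In a period that $U_1$ starts in state $j$, it moves according to $P^{(j)}$. Its new state $i$ emits a signal $z$ from a finite set with probability $B(i,z)$.
- For both components, state 0 is new and the last state is failure, with $L_1,L\ge1$.

The actions are $0$ (do nothing), $1$ (replace $U_1$), $2$ (replace $U_2$) and $12$ (replace both). Replacements take effect at the end of the period. Only actions 1 and 12 are admissible when $j=L_1$.

All costs are nonnegative, and the operating costs $c_{o,1}(j)$ and $c_{o,2}(i)$ are nondecreasing. With set-up cost $c_s$ and replacement costs $c_{r,1},c_{r,2}$, the actions cost
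$$K_0=0,\quad K_1=c_s+c_{r,1},\quad K_2=c_s+c_{r,2},\quad K_{12}=c_s+c_{r,1}+c_{r,2}.$$
The discount factor is $\gamma\in(0,1)$.

### 3.2. Formulation of the POMDP

Let $V(\pi,j)$ be the optimal cost at belief $\pi$ and observed state $j$. Write $e^i$ for the belief concentrated on $i$, and put
$$u(j)=V(e^0,j),\qquad c_o(\pi,j)=c_{o,1}(j)+\sum_i\pi(i)c_{o,2}(i).$$
For a distribution $\eta$ of the hidden state before the signal, let $T(\eta;z)$ be the posterior after signal $z$, and let
$$W(\eta,k)=\sum_z(\eta B)_z\,V(T(\eta;z),k).$$
In particular, $W(e^0,k)=u(k)$. The continuation costs of the four actions are
$$
\begin{aligned}
G^0(\eta,j)&=\gamma\sum_kQ(j,k)W(\eta,k), & G^1(\eta,j)&=K_1+\gamma W(\eta,0),\\
G^2(\eta,j)&=K_2+\gamma (Qu)(j), & G^{12}(\eta,j)&=K_{12}+\gamma u(0).
\end{aligned}
$$
Let $F(\eta,j)$ be their minimum over admissible actions. The Bellman equation reads
$$V(\pi,j)=c_o(\pi,j)+F(\pi P^{(j)},j).\tag{1}$$
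We write $\Gamma^aV(\pi,j)=c_o(\pi,j)+G^a(\pi P^{(j)},j)$. For a bounded function $\Phi$, $\Gamma^a\Phi$ denotes the same expression with $\Phi$ in place of $V$.

**Definition 3.1.** Let $0\le n\le N\le L_1$. An *$(n,N)$-policy* chooses its action from
$$
\mathcal A(j)=\begin{cases}\{0,2\},&j<n,\\ \{0,12\},&n\le j<N,\\ \{1,12\},&j\ge N.\end{cases}
$$
The least cost of such a policy is denoted by $V^{n,N}(\pi,j)$.

Under such a policy, the belief serves only to decide whether $U_2$ is replaced. If $n=N$, then $U_1$ follows a single control limit and uses no information about $U_2$ at all.

The operator $\Phi\mapsto\min_{a\in\mathcal A(j)}\Gamma^a\Phi$ is a monotone contraction with fixed point $V^{n,N}$. Hence, for bounded $\Phi$,
$$\min_{a\in\mathcal A(j)}\Gamma^a\Phi\le\Phi\ \text{ at every state}\quad\Longrightarrow\quad V^{n,N}\le\Phi.\tag{2}$$

## 4. Main structural properties

### 4.1. Preliminaries

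The monotone likelihood ratio (MLR) order $\pi\le_r\pi'$ means that $\pi(i)\pi'(k)\ge\pi(k)\pi'(i)$ whenever $i<k$. A matrix is $TP_2$ if all its $2\times2$ minors are nonnegative. The first four assumptions are those of [1]. The second is their copositive order, stated in the form in which they use it.

**Assumption 1.** Every $P^{(j)}$ is $TP_2$.

**Assumption 2.** $\pi P^{(j)}\le_r\pi P^{(j')}$ for every belief $\pi$ and all $j\le j'$.

**Assumption 3.** $Q$ is $TP_2$.

**Assumption 4.** $B$ is $TP_2$.

The next assumption compares the extra risk caused by $U_1$ with the risk faced by a new $U_2$.

**Assumption 5.** $P^{(j)}(L,L)=1$ for all $j$, and there is $\theta\ge1$ such that
$$P^{(j)}(i,L)-P^{(0)}(i,L)\le\theta\,P^{(j)}(0,L)\qquad\text{for all }i,j.$$

**Lemma 4.1.**

(i) *Suppose that $P^{(j)}(i,\cdot)=(1-p_j)P(i,\cdot)+p_je^L$, where $p_j\in[0,1]$ and $P$ is a stochastic matrix with $P(L,L)=1$. Then Assumption 5 holds with $\theta=1$.*

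(ii) *Suppose that Assumption 2 holds, every $P^{(j)}$ is upper triangular, and $q=P^{(0)}(0,0)>0$. Then Assumption 5 holds with $\theta=1/q$.*

*Proof.* In (i), the left side of the required inequality is $(p_j-p_0)(1-P(i,L))$, which is at most $p_j\le P^{(j)}(0,L)$.

For (ii), put $A=P^{(0)}$, $A'=P^{(j)}$ and $\rho=A'(0,0)/q$. Apply Assumption 2 to $\pi=\varepsilon e^0+(1-\varepsilon)e^L$ at the coordinates $k<L$ and $L$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $A'(0,k)\le A(0,k)$. Thus $\rho\le1$ and
$$A'(0,L)\ge\sum_{k<L}\bigl(A(0,k)-A'(0,k)\bigr)\ge(1-\rho)q.$$

Next take $\pi=\varepsilon e^0+(1-\varepsilon)e^i$. Here $(\pi A)_0>0$ and $(\pi A')_0=\rho(\pi A)_0$, so Assumption 2 gives $(\pi A')_k\ge\rho(\pi A)_k$ for every $k$. In the limit, $A'(i,k)\ge\rho A(i,k)$. Therefore
$$A'(i,L)-A(i,L)=\sum_{k<L}\bigl(A(i,k)-A'(i,k)\bigr)\le1-\rho\le A'(0,L)/q.\qquad\square$$

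Part (i) describes a component that wears on its own and suffers fatal shocks from $U_1$. It includes the *two-state model*
$$P^{(j)}=\begin{bmatrix}1-p_j&p_j\\0&1\end{bmatrix},\qquad p_0\le p_1\le\dots\le p_{L_1}.\tag{3}$$
In this model, Assumptions 1, 2 and 5 hold with $\theta=1$. Assumption 4 holds for every sensor once its signals are sorted by likelihood ratio.

The following lemma is known [1, Theorems 4.1 and 4.2]. We recall the argument.

**Lemma 4.2.** *Under Assumptions 1–4, $V$, $W$ and $F$ are continuous, concave and MLR-nondecreasing in the belief, and nondecreasing in the state of $U_1$.*

*Proof.* In the belief, each function is an infimum of uniformly bounded linear functions. This gives continuity and concavity.

Monotonicity follows by value iteration. Suppose that an iterate is monotone in both arguments. Since $B$ is $TP_2$, the posterior $T(\eta;z)$ is MLR-nondecreasing in $\eta$ and $z$, and $\eta B$ is MLR-nondecreasing in $\eta$ [9]. The corresponding $W$ is therefore monotone. The rows of $Q$ are stochastically increasing, so every $G^a$ is monotone. So is $F$, because the admissible set shrinks as $j$ grows. Finally, $\pi P^{(j)}$ is MLR-nondecreasing in $\pi$ and $j$ by Assumptions 1 and 2. Hence the next iterate is monotone. $\square$

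Assumptions 1–5 are in force for the rest of this section.

### 4.2. Value function properties

Define
$$\psi(j)=F(e^0P^{(j)},j)-F(e^0,j),\qquad \varphi(j)=c_o(e^0,j)+\psi(j).$$
Both are nonnegative, since $e^0$ is the least belief in the MLR order. The quantity $\psi(j)$ is the cost of exposing a new $U_2$ to state $j$ for one period. The key fact is that it controls the extra damage done by $U_1$ at every belief.

**Lemma 4.3.** *For all $\pi$ and $j$,*
$$F(\pi P^{(j)},j)-F(\pi P^{(0)},j)\le\theta\,\psi(j).$$

*Proof.* By continuity we may assume that $\pi(L)>0$. Put
$$\eta=\pi P^{(0)},\qquad \eta'=\pi P^{(j)},\qquad \mu=e^0P^{(j)}.$$
Then $\eta'(L)>0$, because failure is absorbing. The function $f=F(\cdot,j)-F(e^0,j)$ is concave and nonnegative.

Let $\nu\le_r\eta'$ and $s=\nu(L)/\eta'(L)$. The MLR inequalities give $\nu\ge s\eta'$ coordinatewise. Thus $s\le1$ and $\nu=s\eta'+(1-s)\zeta$ for some belief $\zeta$. It follows that
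$$f(\nu)\ge\frac{\nu(L)}{\eta'(L)}f(\eta').$$
This applies to $\nu=\eta$ by Assumption 2, and to $\nu=\mu$ by Assumption 1. Averaging Assumption 5 over $\pi$ gives $\eta'(L)-\eta(L)\le\theta\mu(L)$. Hence
$$f(\eta')-f(\eta)\le\frac{\eta'(L)-\eta(L)}{\eta'(L)}f(\eta')\le\theta\,\frac{\mu(L)}{\eta'(L)}f(\eta')\le\theta f(\mu)=\theta\psi(j).\qquad\square$$

We can now bound both errors that a control limit can make, uniformly in the belief.

**Lemma 4.4.** *For all $\eta$ and $j<L_1$,*
$$G^1(\eta,j)\le G^0(\eta,j)+K_1,\qquad G^{12}(\eta,j)\le G^2(\eta,j)+K_1,\tag{4}$$
$$G^0(\eta,j)\le G^1(\eta,j)+\theta\gamma(Q\varphi)(j).\tag{5}$$

*Proof.* The inequalities (4) follow from $W(\eta,0)\le W(\eta,k)$ and $u(0)\le u(k)$.

Actions 1 and 12 are always admissible, and $G^1,G^{12}$ do not depend on the observed state. So (4) at $j=0$ gives
$$F(\eta,k)\le\min\{G^1(\eta,0),G^{12}(\eta,0)\}\le F(\eta,0)+K_1.$$
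Combining this with (1) and Lemma 4.3, we obtain
$$
\begin{aligned}
V(\pi,k)-V(\pi,0)&=c_{o,1}(k)-c_{o,1}(0)+\bigl[F(\pi P^{(k)},k)-F(\pi P^{(0)},k)\bigr]\\
&\qquad+\bigl[F(\pi P^{(0)},k)-F(\pi P^{(0)},0)\bigr]\\
&\le c_{o,1}(k)+\theta\psi(k)+K_1\\
&\le\theta\varphi(k)+K_1.
\end{aligned}
$$
Averaging over signals gives the same bound for $W(\eta,k)-W(\eta,0)$. Therefore
$$G^0(\eta,j)\le\gamma W(\eta,0)+\gamma K_1+\theta\gamma(Q\varphi)(j),$$
which implies (5). $\square$

These errors can be paid for out of the optimal cost itself. Put
$$d(j)=\gamma\bigl[(Qu)(j)-u(0)\bigr]\quad(j<L_1),\qquad d(L_1)=+\infty.$$
By Lemma 4.2 and Assumption 3, $d$ is nonnegative and nondecreasing.

Let $R(j)=F(e^0,j)$. At $\eta=e^0$ we have $G^2\ge G^0$ and $G^{12}\ge G^1$. Together with (1), this gives
$$R(j)=\gamma u(0)+\min\{d(j),K_1\},\qquad u(j)=\varphi(j)+R(j).\tag{6}$$
Thus $u$ is exactly the value of a fully observed replacement problem for $U_1$ alone, with running cost $\varphi$ and replacement cost $K_1$. These are the two quantities that bound the errors in Lemma 4.4. We therefore set
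$$\Phi(\pi,j)=V(\pi,j)+\theta R(j),\qquad E_a=\Gamma^a\Phi(\pi,j)-\Phi(\pi,j).$$
In the rest of this section, $G^a$ and $F$ are evaluated at $(\pi P^{(j)},j)$.

**Lemma 4.5.**

(i) *If $d(j)\le K_1$, then $E_0\le\min\{G^0,G^1\}-F$ and $E_2\le G^2-F$.*

(ii) *For every $j$ and $a\in\{1,12\}$, $E_a\le G^a-F-\min\{d(j),K_1\}$.*

*Proof.* If $d(j)\le K_1$, then (6) gives
$$R(j)=\gamma(Qu)(j)=\gamma(Q\varphi)(j)+\gamma(QR)(j).$$
For $a\in\{0,2\}$ we thus have
$$E_a=G^a-F+\theta\bigl[\gamma(QR)(j)-R(j)\bigr]=G^a-F-\theta\gamma(Q\varphi)(j).$$
Part (i) follows from (5) and $\varphi\ge0$.

For $a\in\{1,12\}$ we have $E_a=G^a-F+\theta[\gamma R(0)-R(j)]$. Part (ii) follows from (6), $R(0)\le u(0)$ and $\theta\ge1$. $\square$

### 4.3. Maintenance policy properties

Call $\ell\in S_1$ a *limit for the price $c$* if $d(j)\le c$ for $j<\ell$ and $d(j)\ge c$ for $j\ge\ell$. For example, $\min\{j:d(j)\ge c\}$ is such a limit, and it is nondecreasing in $c$.

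**Theorem 4.1.** *Let Assumptions 1–5 hold. Let $n\le N$ be limits for the prices $c_{r,1}$ and $c_s+c_{r,1}$, respectively. Then, for every $(\pi,j)$,*
$$V^{n,N}(\pi,j)\le V(\pi,j)+\theta V(e^0,j)\le(1+\theta)V(\pi,j).$$
*If $c_s=0$, one can take $n=N$.*

*Proof.* Fix a state and an optimal action $a^*$ there. We find $a\in\mathcal A(j)$ with $E_a\le0$.

Suppose that $a^*\in\{2,12\}$. Note that $G^2-G^{12}=d(j)-c_{r,1}$ for $j<L_1$.

- If $j<n$, then $G^2=F$ and $d(j)\le K_1$. Lemma 4.5(i) gives $E_2\le0$.
- If $j\ge n$, then $G^{12}=F$. Lemma 4.5(ii) gives $E_{12}\le0$.

Suppose that $a^*\in\{0,1\}$.

- If $j<N$, then $d(j)\le K_1$. Lemma 4.5(i) gives $E_0\le0$.
- If $j\ge N$, then $d(j)\ge K_1$, and $G^1-F\le K_1$ by (4). Lemma 4.5(ii) gives $E_1\le0$.

By (2), $V^{n,N}\le V+\theta R$. Finally, $R(j)\le V(e^0,j)\le V(\pi,j)$. $\square$

The lower limit $n$ is the boundary between actions 2 and 12 found in [1, Theorem 4.3(i)]. The upper limit $N$ is obtained by choosing between actions 0 and 1 as if $U_2$ were certain to be new at the end of the period.

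At a modest additional loss, even the opportunistic replacements can be dropped.

**Theorem 4.2.** *Let Assumptions 1–5 hold, and let $\ell$ be a limit for the price $t=\frac13\min\{2K_1,K_{12}\}$. Then, at every state,*
$$V^{\ell,\ell}\le\tfrac32(1+\theta)V.$$

*Proof.* We apply (2) to $\frac32\Phi$. Since
$$\Gamma^a\bigl(\tfrac32\Phi\bigr)-\tfrac32\Phi=\tfrac32E_a-\tfrac12\bigl(c_o(\pi,j)+K_a\bigr),$$
it suffices to find $a\in\mathcal A(j)$ with $E_a\le K_a/3$. Let $a^*$ be an optimal action.

Suppose that $j<\ell$, so that $d(j)\le t\le K_1$. If $a^*\in\{0,1\}$, Lemma 4.5(i) gives $E_0\le0$. Otherwise it gives
$$E_2\le\max\{d(j)-c_{r,1},0\}\le K_2/3,$$
because $t\le(c_{r,1}+K_2)/3$.

Suppose that $j\ge\ell$, so that $\min\{d(j),K_1\}\ge t$. If $a^*\in\{1,12\}$, Lemma 4.5(ii) gives $E_{a^*}\le0$. For $a^*\in\{0,2\}$ there are two cases.

- If $t=2K_1/3$, add the replacement of $U_1$ to $a^*$. By (4) and Lemma 4.5(ii), the resulting action $a$ satisfies $E_a\le K_1-t=K_1/3\le K_a/3$.
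- If $t=K_{12}/3$, use action 12. Since $F=G^{a^*}\ge\gamma(Qu)(j)$, we have $G^{12}-F\le K_{12}-d(j)$. Hence $E_{12}\le K_{12}-2t=K_{12}/3$. $\square$

For the two-state model (3), the two theorems give the factors 2 and 3. These do not depend on the sensor, the costs, the discount factor or the number of states of $U_1$.

## 5. Systems with several hidden components

Now let $U_1$ drive $m$ hidden components $U_h$, $h\in H$. Each has its own states, transition matrices, sensor and costs. Their initial states are independent. Their transitions and signals are conditionally independent given the state of $U_1$ and the actions. Any set of components may be replaced, and replacement costs are additive, so that $c_s=0$.

Let $V_H(\boldsymbol\pi,j)$ be the optimal cost, where $\boldsymbol\pi=(\pi_h)_{h\in H}$. The decision about $U_1$ couples all $m$ beliefs. Once a control limit $\ell$ is fixed, however, the path of $U_1$ no longer depends on the other components. Each $U_h$ can then be managed optimally from $(\pi_h,j)$ alone. Let $V_H^\ell$ be the total cost of this decentralized policy.

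**Theorem 5.1.** *Suppose that $c_s=0$ and that every pair $(U_1,U_h)$ satisfies Assumptions 1–5 with the constant $\theta$. Then there is $\ell\in S_1$ such that*
$$V_H^\ell(\boldsymbol\pi,j)\le(1+\theta)V_H(\boldsymbol\pi,j)\qquad\text{for all }(\boldsymbol\pi,j).$$

A new $U_1$ is a public good for the hidden components. Following Lindahl's idea of personalized prices [13], we divide its cost so that they all demand the same limit.

*Proof.* **Step 1: a lower bound.** Let $\Delta$ be the simplex of probability vectors on $H$, and fix $s\in\Delta$. For each $h$, consider the two-component system $(U_1,U_h)$ in which $U_1$ has operating cost $c_{o,1}/m$ and replacement cost $s_hc_{r,1}$. Let $V_h^s$ be its optimal cost.

Every admissible joint action induces an admissible action in each of these systems. Their one-period costs add up to the true cost, and each pair $(\pi_h,j)$ has the correct transition law. Summing their Bellman inequalities shows that $\sum_hV_h^s$ is at most its image under the Bellman operator of the full system. Iterating that operator gives
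$$\sum_hV_h^s(\pi_h,j)\le V_H(\boldsymbol\pi,j).\tag{7}$$

**Step 2: a common limit.** Let $I_h(s)$ be the set of limits for the price $s_hc_{r,1}$ in system $h$. It is a nonempty set of consecutive integers. It contains 0 when $s_h=0$, because $d\ge0$. Let $J_h(s)\subseteq[0,L_1]$ be its convex hull.

The function $V_h^s$ is Lipschitz in $s_h$, with constant $c_{r,1}/(1-\gamma)$. Hence $\{s:\ell\in I_h(s)\}$ is closed for every $\ell$. Since $I_h$ takes finitely many values, $J_h$ has a closed graph.

Consider the correspondence on $\Delta\times[0,L_1]^H$ given by
$$(s,x)\longmapsto\Bigl(\operatorname*{arg\,min}_{s'\in\Delta}\sum_hs'_hx_h\Bigr)\times\prod_hJ_h(s).$$
Its domain is compact and convex, its graph is closed, and its values are nonempty and convex. By Kakutani's theorem [14], it has a fixed point $(s,x)$.

Put $x_*=\min_hx_h$. If $s_h>0$, then $x_h=x_*$, so $x_*\in J_h(s)$. If $s_h=0$, then $J_h(s)$ contains both 0 and $x_h$, so again $x_*\in J_h(s)$. These intervals have integer endpoints. Therefore $\ell=\lfloor x_*\rfloor$ belongs to every $I_h(s)$.

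**Step 3: the guarantee.** By Theorem 4.1, system $h$ has an $(\ell,\ell)$-policy of cost at most $(1+\theta)V_h^s$. All these policies treat $U_1$ in the same way, so they can be run together in the full system, and their costs add. Inequality (7) completes the proof. $\square$

The shares $s_h$ are needed only in the proof. For a given initial state, it suffices to try all $L_1+1$ limits and keep the cheapest. This requires solving $m(L_1+1)$ POMDPs, each with one hidden component and two actions. In the two-state model, each has a one-dimensional belief, and the resulting policy is within a factor 2 of optimal for every $m$.

## 6. Policy comparison

Throughout this section $c_{o,1}=0$. Except in Proposition 6.3(iii), all examples are two-state models (3) that satisfy Assumptions 1–5 with $\theta=1$.

### 6.1. The factor two is best possible

**Theorem 6.1.** *For every $\varepsilon>0$ and every sensor, there is a two-state model with $c_s=0$ such that*
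$$\min_{n\le N}\ \sup_{(\pi,j):\,V(\pi,j)>0}\frac{V^{n,N}(\pi,j)}{V(\pi,j)}\ge2-\varepsilon.$$

*Proof.* For a large integer $r$, put
$$p=1/r,\qquad M=r^2,\qquad \delta=1-\gamma=r^{-3},\qquad L_1=r^4.$$
Let states $0$ and $L_1$ of $U_1$ be absorbing, and let $Q(j,j+1)=1$ for $0<j<L_1$. This matrix is $TP_2$. Take $p_0=0$, $p_j=p$ for $j\ge1$, and
$$c_{o,2}=(0,\delta),\qquad c_{r,1}=1,\qquad c_{r,2}=2.$$
As $r\to\infty$, we have $\gamma^M\to1$, $\gamma^{L_1-1}\to0$ and $(1-p)^M\to0$.

A failed $U_2$ generates a discounted cost of at least 1. Indeed, keeping it forever costs 1, and replacing it in period $k$ costs $1-\gamma^{k+1}+2\gamma^k$.

*Case $N\le M$.* Start at $(e^1,1)$. Replacing only $U_1$, and only when it fails, costs $1+\gamma^{L_1-1}$. An $(n,N)$-policy replaces $U_1$ by time $M$, so it costs at least $1+\gamma^M$.

*Case $N>M$.* Start at $(e^0,N-M)$. Replacing $U_1$ at once and then doing nothing costs at most $1+p$.

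Now consider an $(n,N)$-policy, on the event that the original $U_2$ would fail within $M$ periods if the system were left alone. If some replacement occurs before time $M$, the first one includes $U_2$ and costs at least $2\gamma^M$. Otherwise, at time $M$, component $U_2$ has failed and $U_1$ must be replaced. This also costs at least $2\gamma^M$. The expected cost is therefore at least $2\gamma^M(1-(1-p)^M)$.

In both cases the lower bound on the ratio tends to 2, uniformly in $(n,N)$. $\square$

Adding hidden components with zero costs shows that the factor 2 in Theorem 5.1 is also best possible, for every $m$.

### 6.2. The reverse simplification has no guarantee

Call a policy *belief-triggered* if there is a fixed set $D$ such that it replaces $U_2$ exactly when $\pi\in D$. Its treatment of $U_1$ is unrestricted. Policies 1 and 2 of [1, Section 6.2] are of this type.

**Theorem 6.2.** *For every $C$, there is a two-state model with three observed states, $c_s=0$ and a perfect sensor in which $V(e^0,0)>0$ and every belief-triggered policy costs at least $C\,V(e^0,0)$ from the new state $(e^0,0)$.*

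*Proof.* Let $r\ge4$, $\delta=1-\gamma=r^{-2}$ and $\alpha=r^{-3}$. Take $B=I$ and
$$Q=\begin{bmatrix}1-\alpha&\alpha&0\\0&1&0\\0&0&1\end{bmatrix}.\tag{8}$$
Let $p_0=\delta$, $p_1=p_2=1$, $c_{o,2}=(0,1)$, $c_{r,2}=r$ and $c_{r,1}=r^3$. Only the beliefs $e^0$ and $e^1$ occur, and $V(e^0,0)>0$ because $p_0>0$.

Consider the policy that takes action 2 at $(e^1,0)$ and otherwise does nothing. At time $k$, it is in state $(e^1,0)$ with probability at most $\delta$. Also, $U_1$ is in state 1 with probability at most $\alpha k$. Hence
$$V(e^0,0)\le\sum_{k\ge0}\gamma^k\bigl[(r+1)\delta+\alpha k\bigr]\le2r+1.$$

A belief-triggered policy falls into one of three cases.

*Case $e^0\in D$.* It replaces $U_2$ in every period and costs at least $r^3$.

*Case $e^0,e^1\notin D$.* It never replaces $U_2$, which has failed by time $k$ with probability at least $1-\gamma^k$. The cost is at least
$$\sum_k\gamma^k(1-\gamma^k)=\frac{\gamma}{1-\gamma^2}\ge\frac{\gamma r^2}{2}.$$

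*Case $e^0\notin D$ and $e^1\in D$.* Let $\tau$ be the time at which the original $U_1$ would enter state 1 if never replaced. Divide the periods from $\tau$ onwards into consecutive pairs. Since $p_1=1$, every pair completed before the first replacement of $U_1$ contains a replacement of $U_2$. Charge $\gamma r$ at the start of each pair. A replacement of $U_1$ covers the charges for its own pair, if any, and for all later pairs, because $\gamma r^3\ge\gamma r/(1-\gamma^2)$. The expected cost is therefore at least
$$\mathbb E[\gamma^\tau]\,\frac{\gamma r}{1-\gamma^2}=\frac{\gamma\alpha}{\delta+\gamma\alpha}\cdot\frac{\gamma r}{1-\gamma^2}\ge\frac{\gamma^2r^3}{2(r+1)}.$$

In every case the ratio is at least $(\frac14-o(1))r$ as $r\to\infty$. $\square$

**Remark.** In this example, a worse $U_1$ makes replacing $U_2$ less attractive. For $j\le1$ we have $V\le r^2<c_{r,1}$, so replacing $U_1$ is never optimal. At $(e^1,1)$, action 0 is uniquely optimal, since $V(e^1,1)-V(e^0,1)=1<r$. At $(e^1,0)$, action 2 costs at most $3r+3$, whereas optimality of action 0 would give the value $r^2>3r+3$. Thus action 2 is uniquely optimal there.

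The boundary between actions 0 and 2 can therefore increase with $j$, contrary to the monotonicity stated for that pair in [1, Theorem 4.3(ii)]. Our proofs do not use that statement.

### 6.3. The initial state, the second limit and Assumption 5

**Proposition 6.3.** *Let $\varepsilon>0$. Each of the following holds in some model with three observed states, two hidden states and a perfect sensor.*

(i) *The model has the form (3), $c_s=0$, and $V^{n,N}(e^0,0)\ge(\frac43-\varepsilon)V(e^0,0)$ for all $n\le N$.*

(ii) *The model has the form (3), $c_s>0$, and $V^{\ell,\ell}(e^0,0)\ge(2-\varepsilon)V(e^0,0)$ for all $\ell$.*

(iii) *Assumptions 1–4 hold, failure of $U_2$ is not absorbing, and $V^{n,N}(e^0,0)\ge V(e^0,0)/\varepsilon$ for all $n\le N$.*

*In each case $V(e^0,0)>0$.*

*Proof.* We use $B=I$ and the matrix (8). Positivity of $V(e^0,0)$ is immediate in each example.

(i) Take $\alpha=1$, $\delta=1-\gamma$, $p_0=\delta$, $p_1=p_2=1$, $c_{o,2}=(0,\delta)$, $c_{r,1}=\delta/2$ and $c_{r,2}=2$. Replacing $U_1$ in every period until $U_2$ fails, and then doing nothing, costs
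$$\frac{\delta}{2(1-\gamma^2)}+\frac{\gamma}{1+\gamma}\longrightarrow\frac34\qquad(\gamma\to1).$$

As in Theorem 6.1, a failure or replacement of $U_2$ costs at least 1 from that time on. If $N=0$, the policy pays $\frac12$ for $U_1$ and at least $\gamma/(1+\gamma)$ for $U_2$. If $N\ge1$, then $U_2$ fails or is replaced by time 2, which costs at least $\gamma^2$. Both bounds tend to 1.

For (ii) and (iii), we first let $\gamma\to1$ and then $\alpha\to0$. With a perfect sensor, all the problems are finite Markov decision processes. So $(1-\gamma)$ times each value converges to the corresponding optimal average cost.

(ii) Take $p_0=0$, $p_1=p_2=\alpha$, $c_{o,2}=(0,\sqrt\alpha)$, $c_s=1$ and $c_{r,1}=c_{r,2}=0$. Replacing both components whenever $U_2$ fails has average cost $(1+\sqrt\alpha)/(2/\alpha+1)$.

Under the limits $\ell=0$ and $\ell=1$, replacements of $U_1$ alone cost at least $1/(1/\alpha+1)$ per period. Under $\ell=2$, component $U_1$ eventually stays in state 1. A stationary deterministic rule for $U_2$ then has average cost $1$, $\sqrt\alpha$ or $(1+\sqrt\alpha)/(1/\alpha+1)$ on each recurrent class. Each of these is at least $1/(1/\alpha+1)$. The resulting lower bound on the ratio tends to 2.

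(iii) Take $Q(0,1)=1$ in (8), and now use $\alpha$ for the failure probability:
$$P^{(0)}=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad P^{(1)}=P^{(2)}=\begin{bmatrix}1-\alpha&\alpha\\0&1\end{bmatrix}.$$
Assumptions 1–4 hold. Let $c_{o,2}=(0,1)$, $c_s=0$, $c_{r,1}=1$ and $c_{r,2}=1/\alpha$. Here a new $U_1$ restores $U_2$. Taking action 1 at $(e^1,1)$ and action 0 otherwise has average cost at most $3\alpha$.

If $N\le1$, then $U_1$ is replaced at least every second period, at average cost at least $\frac12$. If $N=2$, then $U_1$ is replaced only together with $U_2$. Each copy of $U_2$ then works for at most $1/\alpha+1$ periods in expectation and costs $1/\alpha$ to replace. Every other period costs 1, so the average cost is again at least $\frac12$. The ratio is at least $1/(6\alpha)$. $\square$

## 7. Conclusions

For UPDD systems satisfying Assumptions 1–5, the two directions of information have very different worst-case values. The observed component can follow two fixed limits at a cost of at most $1+\theta$ times the optimum. In the two-state model this factor is 2, and it is exact when the limits must serve every initial state. Without a set-up cost, one limit suffices, however many conditionally independent hidden components are driven. By contrast, a replacement rule for the hidden component that depends only on its belief can lose an unbounded factor.

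Two constants remain undetermined in the two-state model. For a single limit with a set-up cost, the worst-case ratio lies between 2 and 3. For two limits evaluated only from the new state, it lies between $4/3$ and 2. We also leave open whether Theorem 5.1 has an analogue when the hidden components share a set-up cost.
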